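# Minimax Local and Remote Controllers over Unreliable Networks with Acknowledgments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ouyang, Asghari and Nayyar found the optimal strategies of a local and a remote controller that act on a linear plant and communicate over a packet-drop channel. Their result requires independent zero-mean noise. We solve the problem when an adversary, who sees the noise and the packet drops as they occur, adds a perturbation of bounded expected energy. We allow any number of remote controllers on a network with finite-state Markov link failures, provided that the link states reach all controllers within one time step. Coupled Riccati recursions give the exact minimax quadratic cost over all measurable strategies and the exact $H_\infty$ threshold. Explicit linear strategies approach the minimax cost, and attain it when the cost matrices and noise covariances are positive definite. The results extend to several plants if communication keeps up with their physical coupling and their perturbations are independent given the link states, with at most one biased. For time-invariant systems we also solve a penalized average-cost problem. A zero energy budget recovers the known optimal strategies.

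## I. Introduction

When the controllers of a physical system exchange data over a wireless network, lost packets leave them with different information. A design for such a system faces uncertainty both about which packets will arrive and about which disturbances will act. Link statistics can be measured from acknowledgments. A disturbance model is harder to trust, since real disturbances may be biased, correlated over time, or stronger during outages.

Ouyang, Asghari and Nayyar [1] studied a basic system of this kind. A local controller measures the state of a linear plant and sends it to a remote controller over a channel with independent drops and immediate acknowledgments. For a quadratic cost and independent zero-mean noise, they showed that the optimal actions are linear in the state and a shared estimate. In this paper, we let an adversary perturb the noise, and we replace the single link by a general network.

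The result of [1] has been extended to several local controllers around one remote controller [2], to the infinite horizon [3], to switched plants [4] and to multiplicative noise [5]. An elementary proof appears in [6]. Lamperski and Lessard [7] solved the state-feedback problem on general graphs with fixed delays. Matni, Lamperski and Doyle [8] treated random delays between two controllers and left larger networks for future work. These works use stochastic disturbance models. Minimax designs are available for a single controller, with perfect links [9], [10] or lossy links [11], and for deterministic nested or delayed information [12]–[14].

Our problem combines adversarial disturbances with random sharing among controllers. The arguments of [1], [2], [6], [7] split the state into parts that are orthogonal because the noise is white, and an adversary can destroy this orthogonality. Nor can linear strategies be presumed optimal in decentralized control [15]. Under the assumptions of Section II, we nevertheless obtain:

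- a saddle point for the problem with an energy penalty, and the exact penalty below which every strategy has infinite worst-case cost (Theorem 1);
- the exact minimax cost for every energy budget (Theorem 2);
- for the system of [1], strategies that transmit only the current state, with immediate or one-step delayed acknowledgments (Theorem 3);
- stationary strategies for the penalized average cost of a time-invariant system (Theorem 4).

The case of zero budget extends [1] and [2] to general Markov networks satisfying Assumption 1. The switched and multiplicative-noise models of [4], [5] are not covered.

Several ingredients are borrowed. Sorting disturbances by the controllers that know them comes from [7], and averaging Riccati recursions over deliveries appears in [1], [8]. Our lower bound follows the stationarity argument of Radner [16] and, like [6], avoids dynamic programming on beliefs. The game Riccati step and prediction with the worst-case disturbance are classical [9]. The worst-case scaling of the noise and the bound obtained from a penalty appear in [10] for one controller. The use of nested subspaces in worst-case problems goes back to Arveson [17]. The step added here is Lemma 5. It uses the fact that older disturbances of a plant are always known to at least the controllers that know newer ones, and this random nesting takes the place of independence over time.

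### A. Organization

Section II states the model. Section III introduces delivery patterns and their Riccati recursions, from which Section IV builds the optimal strategies. Section V treats the infinite horizon, and Section VI concludes. Complete proofs are in the Appendix.

### Notation

Subscripts denote time, and $X_{s:t}=(X_s,\dots,X_t)$. The block of a vector $x$ that belongs to controller $i$ is $x^i$, and $\operatorname{vec}$ stacks vectors. We write $|x|$ for the Euclidean norm and $QF(G,x)=x^\top Gx$. PSD and PD mean symmetric positive semi-definite and positive definite, with associated orders $\preceq$ and $\prec$. The symbol $\subset$ allows equality.

## II. System Model and Problem Formulation

The controllers are $C^i$, $i\in\mathcal N=\{1,\dots,N\}$. Controller $C^i$ measures $X^i_t\in\mathbb R^{n_i}$ and chooses $U^i_t\in\mathbb R^{m_i}$. Either dimension may be zero. Let $\mathcal J=\{j:n_j>0\}$ index the plants, with $1\in\mathcal J$. The controllers in $\mathcal J$ are local and the others are remote. The stacked state obeys

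$$X_{t+1}=AX_t+BU_t+W_t+V_t,\qquad t=0,\dots,T.\tag{1}$$

The vectors $X^j_0$ and $W^j_t$ are mutually independent and square integrable, with $\mathbb EW_t=0$ and $\mathbb EX_0=\mu$. The term $V_t$ is the perturbation. The matrix $D^j$ embeds $\mathbb R^{n_j}$ as block $j$ of the state space.

The link state $\Gamma_{-1},\Gamma_0,\dots$ is a finite Markov chain with transition probabilities $\pi(\beta,\gamma)$. It is independent of $X_0$ and $W_{0:T}$, and each state has positive probability at each time. A link state $\gamma$ specifies:

- a set $F^j(\gamma)\ni j$ of controllers that receive the current measurement of plant $j$;
- a set $O^k(\gamma)\ni k$ of controllers that receive the earlier data of $C^k$;
- the part $\phi^i(\gamma)$ of the link state that $C^i$ sees immediately, which determines which of these sets contain $i$.

All controllers learn $\Gamma_t$ by time $t+1$. Thus, with $H^k_{-1}$ empty, the information of $C^i$ is

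$$H^i_t=\big\{\Gamma_{-1:t-1},\ \phi^i(\Gamma_t),\ (X^j_t:i\in F^j(\Gamma_t)),\ (H^k_{t-1}:i\in O^k(\Gamma_t))\big\}.\tag{2}$$

A strategy profile $g$ sets $U^i_t=g^i_t(H^i_t)$ with measurable maps $g^i_t$. Allowing packets to carry entire histories strengthens our lower bounds. The strategies we construct need only packets of bounded dimension.

Say that $k$ *drives* $j$ if $k=j$, $A^{jk}\ne0$ or $B^{jk}\ne0$.

**Assumption 1.** If $k$ drives $j\in\mathcal J$, then $F^j(\gamma)\subset O^k(\gamma)$ for every $\gamma$.

This is a pathwise form of partial nestedness [18].

The class $\mathcal V$ of perturbations is defined as follows. Let $\Theta^j$, $j\in\mathcal J$, be uniform random variables on $[0,1]$, independent of each other and of $X_0$, the noise and the link states. Each $V^j_t$ is a square-integrable function of $(\Gamma_{-1:t},X^j_0,W^j_{0:t},\Theta^j)$. For $j\ne1$ we also require $\mathbb E[V^j_t\mid\Gamma_{-1:t}]=0$. With one plant, $\mathcal V$ contains every square-integrable causal perturbation, including those generated by feedback from states and actions. Put $\|V\|^2=\sum_{t=0}^T\mathbb E|V_t|^2$.

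The cost is

$$J(g,V)=\mathbb E\sum_{t=0}^TQF\big(R_t,\operatorname{vec}(X_t,U_t)\big),\tag{3}$$

where $R_t$ is PSD and its control block is PD.

**Problem 1.** Given $\varepsilon\ge0$, minimize $\sup\{J(g,V):V\in\mathcal V,\ \|V\|\le\varepsilon\}$ over all strategy profiles $g$.

Assumption 1 is in force throughout.

**Remark 1.** The model includes the following cases.

(a) *One plant and any network.* Here only $F^1(\gamma)\subset O^1(\gamma)$ is needed. A controller that has $X_{0:t-1}$ and $\Gamma_{-1:t-1}$ can reconstruct every $H^k_{t-1}$. Replacing $O^k$ by $O^k\cup F^1$ therefore secures Assumption 1 without adding information.

(b) *Multi-hop networks.* Let $\gamma$ be a directed graph of working links, and let $F^j(\gamma)=O^j(\gamma)$ be the set of nodes reachable from $j$. Assumption 1 holds if each physical coupling is accompanied by a reliable link. The networks of [1], [2] have this form, with $\phi^i(\gamma)=\gamma$.

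(c) *Fixed delays.* A single link state gives the information structure of [7], where $F^j$ and $O^j$ are the nodes within delay zero and one of $j$.

## III. Delivery Patterns and Riccati Recursions

We describe a piece of data by the set of controllers that will hold it after the next round of transmissions, as a function of the link state in that round.

**Definition 1.** For $S\subset\mathcal N$, let $O^S(\gamma)=\bigcup_{k\in S}O^k(\gamma)$. The *patterns* of plant $j$ are the set-valued maps in

$$\mathcal L^j=\{F^j\}\cup\{O^S:j\in S\subset\mathcal N\}.$$

Inclusion of patterns is pointwise. The *successor* of $\sigma$ under $\gamma$ is $\sigma^\gamma=O^{\sigma(\gamma)}$. Each pattern has two associated linear spaces:

- $\mathcal X(\sigma)$ consists of the states $x$ with $x^k=0$ unless $F^k\subset\sigma$.
- $\mathcal U(\sigma)$ consists of the maps $u$ from link states to stacked actions such that $u^i(\gamma)$ depends only on $\phi^i(\gamma)$ and vanishes when $i\notin\sigma(\gamma)$.

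By Assumption 1, every $\sigma\in\mathcal L^j$ contains $F^j$. Hence $j\in\sigma(\gamma)$ and $\sigma^\gamma\in\mathcal L^j$.

**Lemma 1.**

(a) If $\tau\subset\sigma$, then $\mathcal X(\tau)\subset\mathcal X(\sigma)$, $\mathcal U(\tau)\subset\mathcal U(\sigma)$ and $\tau^\gamma\subset\sigma^\gamma$.

(b) If $\sigma\in\mathcal L^j$, $x\in\mathcal X(\sigma)$, $u\in\mathcal U(\sigma)$ and $v\in\mathbb R^{n_j}$, then $Ax+Bu(\gamma)+D^jv\in\mathcal X(\sigma^\gamma)$.

Fix a penalty $\lambda\in(0,\infty]$. For $\sigma\in\mathcal L^j$ and a previous link state $\beta$, we define symmetric matrices $P^j_t(\sigma,\beta)$ whose rows and columns outside the blocks of $\mathcal X(\sigma)$ are zero. Start from $P^j_{T+1}=0$. The recursion may be continued backward from time $t$ if

$$\hat P^j_t(\gamma):=(D^j)^\top P^j_t(F^j,\gamma)D^j\prec\lambda I\quad\text{for all }j,\gamma.\tag{4}$$

With $\Pi=P^j_{t+1}(\sigma^\gamma,\gamma)$ and $D=D^j$, one step is

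$$L^j_t(\sigma,\gamma)=(\lambda I-D^\top\Pi D)^{-1}D^\top\Pi,\tag{5}$$

$$G^j_t(\sigma,\gamma)=R_t+[A,B]^\top\big(\Pi+\Pi DL^j_t(\sigma,\gamma)\big)[A,B],\tag{6}$$

$$QF\big(P^j_t(\sigma,\beta),x\big)=\min_{u\in\mathcal U(\sigma)}\sum_\gamma\pi(\beta,\gamma)\,QF\big(G^j_t(\sigma,\gamma),\operatorname{vec}(x,u(\gamma))\big)\tag{7}$$

for $x\in\mathcal X(\sigma)$. For $\lambda=\infty$, condition (4) is void and $L^j_t=0$.

Problem (7) is a finite least-squares problem. We set to zero the unknowns that occur with probability zero, and write the minimizer as $u(\gamma)=K^j_t(\sigma,\beta,\gamma)x$. If $\phi^i(\gamma)=\gamma$ for all $i$, then (7) separates over $\gamma$ and is an average of Schur complements.

Call $\lambda$ *admissible* if (4) holds for $t=T+1,\dots,1$. In that case let $h(\lambda)$ be the largest eigenvalue among the matrices $\hat P^j_t(\gamma)$, $1\le t\le T+1$.

**Lemma 2.**

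(a) If (4) holds at all times after $t$, then the matrices $P^j_t$ are well defined and PSD. For $\tau\subset\sigma$ in $\mathcal L^j$ and $x\in\mathcal X(\tau)$,

$$QF(P^j_t(\sigma,\beta),x)\le QF(P^j_t(\tau,\beta),x).$$

(b) The admissible penalties form an interval $(\lambda^*,\infty]$ with $0\le\lambda^*<\infty$. On it, all the matrices are continuous in $1/\lambda$, and each $P^j_t$ is nonincreasing in $\lambda$. Moreover, $h(\lambda)\to\lambda^*$ as $\lambda\downarrow\lambda^*$.

The threshold $\lambda^*$ can therefore be found by bisection. The next lemma evaluates the cross term between an optimal trajectory and any other trajectory allowed by the same pattern.

**Lemma 3.** Let $\lambda<\infty$ be admissible, $\sigma\in\mathcal L^j$, $x,x'\in\mathcal X(\sigma)$ and $u'\in\mathcal U(\sigma)$. For each $\gamma$, put $u=K^j_t(\sigma,\beta,\gamma)x$, $v=L^j_t(\sigma,\gamma)(Ax+Bu)$ and

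$$\begin{aligned}b(\gamma)={}&\operatorname{vec}(x,u)^\top R_t\operatorname{vec}(x',u'(\gamma))-\lambda v^\top v'\\&+(Ax+Bu+D^jv)^\top P^j_{t+1}(\sigma^\gamma,\gamma)\,(Ax'+Bu'(\gamma)+D^jv').\end{aligned}$$

Then $b(\gamma)$ does not depend on $v'\in\mathbb R^{n_j}$, and

$$\sum_\gamma\pi(\beta,\gamma)\,b(\gamma)=x^\top P^j_t(\sigma,\beta)x'.\tag{8}$$

For $\lambda=\infty$, (8) holds with $v'=0$ and the term $\lambda v^\top v'$ omitted.

## IV. Optimal Control Strategies

Fix an admissible $\lambda$. We split $X_t$ into components $\xi^j_{s,t}$ with patterns $\sigma^j_{s,t}$, where $j\in\mathcal J$ and $s\in\{-1,\dots,t\}$ is the time of origin. The components with $s=-1$ carry the mean: $\xi^1_{-1,0}=\mu$, $\xi^j_{-1,0}=0$ for $j\ne1$, and $\sigma^j_{-1,0}=O^{\mathcal N}$.

At time $t\ge0$, the part of $X^j_t$ not explained by older components is the *innovation* $\zeta^j_t$. It starts a new component:

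$$\zeta^j_t=X^j_t-(D^j)^\top\sum_{k\in\mathcal J}\sum_{s<t}\xi^k_{s,t},\qquad\xi^j_{t,t}=D^j\zeta^j_t,\qquad\sigma^j_{t,t}=F^j.\tag{9}$$

Each component has its own action $\eta$ and predicted perturbation $\nu$:

$$\eta^j_{s,t}=K^j_t(\sigma^j_{s,t},\Gamma_{t-1},\Gamma_t)\xi^j_{s,t},\qquad\nu^j_{s,t}=L^j_t(\sigma^j_{s,t},\Gamma_t)(A\xi^j_{s,t}+B\eta^j_{s,t}),\tag{10}$$

$$\xi^j_{s,t+1}=A\xi^j_{s,t}+B\eta^j_{s,t}+D^j\nu^j_{s,t},\qquad\sigma^j_{s,t+1}=(\sigma^j_{s,t})^{\Gamma_t}.\tag{11}$$

The applied action and the total prediction are

$$U_t=\sum_{j\in\mathcal J}\sum_{s\le t}\eta^j_{s,t},\qquad\hat V^j_t=\sum_{s\le t}\nu^j_{s,t}.\tag{12}$$

**Lemma 4.** We have $\xi^j_{s,t}\in\mathcal X(\sigma^j_{s,t})$, and $\sigma^j_{r,t}\subset\sigma^j_{s,t}$ for $s\le r\le t$. If $i\in\sigma^j_{s,t}(\Gamma_t)$, then $C^i$ can compute $\xi^j_{s,t}$ from $H^i_t$. Consequently, (12) defines a strategy profile $g^\lambda$. Under $g^\lambda$,

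$$\zeta^j_0=X^j_0-\mu^j,\qquad\zeta^j_{t+1}=W^j_t+V^j_t-\hat V^j_t.\tag{13}$$

For each link sequence, $g^\lambda$ is linear in $\mu$ and the measurements. Components of one plant that share a pattern obey the same recursion, so only their sum is needed. The sets $\sigma^j_{s,t-1}(\Gamma_{t-1})$ form a chain, so at most $N+1$ patterns per plant are in use at time $t$. Besides current measurements, it therefore suffices to store and transmit $N+1$ state-sized vectors per plant, whatever the horizon.

From now on, components and innovations always refer to those generated under $g^\lambda$. Since $\hat V^j_t$ depends only on the link states and $\zeta^j_{0:t}$, prescribing the innovations in (13) determines a perturbation. Let $V^\lambda\in\mathcal V$ be the one with $\zeta^j_{t+1}=M^j_tW^j_t$, that is,

$$V^{\lambda,j}_t=\hat V^j_t+(M^j_t-I)W^j_t,\qquad M^j_t=\big(I-\hat P^j_{t+1}(\Gamma_t)/\lambda\big)^{-1}.\tag{14}$$

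In particular, $V^\infty=0$. Define

$$\begin{aligned}J^\lambda={}&\mathbb E\,QF\big(P^1_0(O^{\mathcal N},\Gamma_{-1}),\mu\big)+\sum_j\mathbb E\operatorname{tr}\big(\hat P^j_0(\Gamma_{-1})\operatorname{cov}(X^j_0)\big)\\&+\sum_j\sum_{t=0}^T\mathbb E\operatorname{tr}\big(\hat P^j_{t+1}(\Gamma_t)M^j_t\operatorname{cov}(W^j_t)\big).\end{aligned}\tag{15}$$

Our first main result solves the unperturbed and the penalized problems.

**Theorem 1.** In the model of Section II, the following hold.

(a) For every strategy profile $g$, $J(g,0)\ge J(g^\infty,0)=J^\infty$.

(b) If $\lambda^*<\lambda<\infty$, then for every $g$ and every $V\in\mathcal V$,

$$J(g^\lambda,V)-\lambda\|V\|^2\ \le\ J^\lambda\ \le\ J(g,V^\lambda)-\lambda\|V^\lambda\|^2.\tag{16}$$

(c) If $0<\lambda<\lambda^*$, then $\sup_{V\in\mathcal V}\big[J(g,V)-\lambda\|V\|^2\big]=\infty$ for every $g$.

When $X_0=0$ and $W_{0:T}=0$, we have $J^\lambda=0$. Thus $\sqrt{\lambda^*}$ is the infimum, over all strategies, of the worst-case gain $\sqrt{J(g,V)}/\|V\|$ on $\mathcal V$. For one plant, it is the optimal mean-square $H_\infty$ level.

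The two inequalities in (16) come from the following two lemmas.

**Lemma 5.** For $\lambda^*<\lambda<\infty$ and every $V\in\mathcal V$,

$$J(g^\lambda,V)-\lambda\|V\|^2=J^\lambda-\sum_j\sum_{t=0}^T\mathbb E\,QF\big(\lambda I-\hat P^j_{t+1}(\Gamma_t),\ \zeta^j_{t+1}-M^j_tW^j_t\big).\tag{17}$$

Also, $J(g^\infty,0)=J^\infty$.

**Lemma 6.** Let $\lambda$ be admissible and $V\in\mathcal V$. Suppose that, given $\Gamma_{-1:T}$, the innovations $\zeta^j_s$, $j\in\mathcal J$, $0\le s\le T$, are independent with zero mean. Then $J(g,V)\ge J(g^\lambda,V)$ for every $g$.

*Sketch of the proof of Theorem 1.*

- Every subtracted term in (17) is nonnegative, which gives the left inequality in (16).
- Under $V^\lambda$ these terms vanish and Lemma 6 applies. This gives the right inequality and, for $\lambda=\infty$, part (a).
- For (c), take an admissible penalty close to $\lambda^*$ and add to one innovation a large impulse of random sign, along an eigenvector with eigenvalue $h$. Lemma 6 still applies, and (17) evaluates the resulting cost. ∎

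We can now solve Problem 1. The case $\varepsilon=0$ is Theorem 1(a).

**Theorem 2.** In the model of Section II, for every $\varepsilon>0$,

$$\inf_g\ \sup_{V\in\mathcal V,\ \|V\|\le\varepsilon}J(g,V)=\inf_{\lambda^*<\lambda<\infty}\big(J^\lambda+\lambda\varepsilon^2\big).\tag{18}$$

If $\|V^\lambda\|=\varepsilon$ for some admissible $\lambda$, then $(g^\lambda,V^\lambda)$ is a saddle point of Problem 1. Such a $\lambda$ exists if $T\ge1$ and all $R_t$ and $\operatorname{cov}(W_t)$ are PD. If no such $\lambda$ exists, the worst-case cost of $g^\lambda$ tends to the value (18) as $\lambda\downarrow\lambda^*$.

We next write out the strategies for the system of [1]. Here $C^1$ is local, $C^2$ is remote, and $U_t=\operatorname{vec}(U^L_t,U^R_t)$. The link states are independent, with $\Gamma_t=0$ (a drop) with probability $p\in(0,1)$ and $\Gamma_t=1$ otherwise.

Write $\Pi^{[\lambda]}=\Pi(I-\Pi/\lambda)^{-1}$. Starting from $P_{T+1}=\bar P_{T+1}=0$, let

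$$G_t=R_t+[A,B]^\top P_{t+1}^{[\lambda]}[A,B],\qquad\tilde G_t=R_t+[A,B]^\top\bar P_{t+1}^{[\lambda]}[A,B].$$

Let $QF(P_t,x)=\min_uQF(G_t,\operatorname{vec}(x,u))$, with minimizer $K_tx$. The matrix $\bar P_t$ is specified in the theorem below. Both controllers keep a prediction $\bar X_t$, with $\bar X_0=\mu$ and

$$\bar X_{t+1}=\begin{cases}(I-P_{t+1}/\lambda)^{-1}(AX_t+BU_t)&\text{if }\Gamma_t=1,\\(I-P_{t+1}/\lambda)^{-1}(A+BK_t)\bar X_t&\text{if }\Gamma_t=0.\end{cases}\tag{19}$$

**Theorem 3.** For this two-controller system, $g^\lambda$ has the following form.

(a) *Immediate acknowledgments.* Let $QF(\tilde P_t,x)=\min_{u^L}QF(\tilde G_t,\operatorname{vec}(x,u^L,0))$, with minimizer $\tilde K_tx$, and let $\bar P_t=(1-p)P_t+p\tilde P_t$. With $\hat X_t=\Gamma_tX_t+(1-\Gamma_t)\bar X_t$,

$$U_t=K_t\hat X_t+\operatorname{vec}\big(\tilde K_t(X_t-\hat X_t),0\big).\tag{20}$$

(b) *Acknowledgments delayed by one step.* Let

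$$QF(\bar P_t,x)=\min_{u^L,u^R}\Big[(1-p)\,QF\big(G_t,\operatorname{vec}(x,u^L,u^R)\big)+p\,QF\big(\tilde G_t,\operatorname{vec}(x,u^L,0)\big)\Big],$$

with minimizer $(\bar K^L_tx,\bar K^R_tx)$. Then

$$U_t=K_t\bar X_t+\operatorname{vec}\big(\bar K^L_t(X_t-\bar X_t),\ \Gamma_t\bar K^R_t(X_t-\bar X_t)\big).\tag{21}$$

In both cases, $\lambda$ is admissible exactly when $\bar P_t\prec\lambda I$ for $t=T,\dots,1$. Theorems 1 and 2 remain valid when each packet carries only $X_t$.

For $\lambda=\infty$, part (a) is Theorem 3 of [1]. For finite $\lambda$, the gains change and the prediction (19) also allows for the worst-case perturbation.

## V. Infinite Horizon

In this section, assume that $R_t=R$, that $\operatorname{cov}(W^j_t)=\Sigma^j$, and that the link chain is stationary. Write $J_T$ and $\lambda^*_T$ for the cost and threshold with horizon $T$. The Riccati matrices depend only on the number of remaining steps, so $\lambda^*_T$ is nondecreasing. Let $\lambda^*_\infty=\sup_T\lambda^*_T$.

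**Theorem 4.** Under these assumptions, the following hold.

(a) Let $\lambda^*_\infty<\lambda\le\infty$. The recursion (5)–(7) converges to a fixed point. Let $\bar g^\lambda$ be the profile (9)–(12) with the limiting gains, and let $\rho^\lambda=\sum_j\mathbb E\operatorname{tr}\big(\hat P^j(\Gamma_0)^{[\lambda]}\Sigma^j\big)$. There is a constant $C$, equal to zero if $X_0=0$, such that for all $T$ and $V\in\mathcal V$,

$$J_T(\bar g^\lambda,V)-\lambda\|V\|^2\le C+(T+1)\rho^\lambda.\tag{22}$$

Every profile $g$ satisfies

$$\liminf_{T\to\infty}\frac1{T+1}\sup_{V\in\mathcal V}\big[J_T(g,V)-\lambda\|V\|^2\big]\ge\rho^\lambda.$$

For $\lambda=\infty$, both statements are read with $V=0$ and no penalty term.

(b) If $0<\lambda<\lambda^*_\infty$, the last supremum is infinite for every $g$ and all large $T$.

(c) If $R$ and all $\Sigma^j$ are PD, then $\lambda^*_\infty<\infty$ if and only if some $g$ has $\limsup_TJ_T(g,0)/(T+1)<\infty$.

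For one remote controller with independent uplinks, [3] characterizes finiteness of the unperturbed average cost by critical drop probabilities. Part (c) shows that, for PD data, the same property decides whether a finite worst-case gain is achievable.

**Example.** In the system of Theorem 3, take a scalar plant with $A=a\ne0$, no local actuator, remote input coefficient $1$ and cost $(aX_t+U^R_t)^2$. Put $\kappa=pa^2$. Then $P_t=0$ and $\bar P_t=\kappa(1+\bar P^{[\lambda]}_{t+1})$. These increasing iterates stay below $\lambda$ exactly when

$$z^2-(\lambda+\kappa-\kappa\lambda)z+\kappa\lambda=0$$

has a root in $[0,\lambda)$, that is, when $\sqrt\lambda\,(1-\sqrt\kappa)\ge\sqrt\kappa$. The optimal gain is therefore $|a|\sqrt p/(1-|a|\sqrt p)$ if $pa^2<1$, and infinite otherwise.

## VI. Conclusion

We extended the explicit solution of [1] to adversarially perturbed noise, general Markov networks and acknowledgments delayed by one step. In the model of Section II, one family of Riccati recursions gives the minimax cost, the worst-case gain and linear strategies that attain or approach them.

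Three limitations remain. The link states must reach all controllers within one step. The number of recursions can grow exponentially with the number of controllers. With several plants, communication must keep up with the physical coupling, and perturbations coordinated across plants are not covered.

## References

[1] Y. Ouyang, S. M. Asghari and A. Nayyar, "Optimal local and remote controllers with unreliable communication," *IEEE CDC*, 2016. arXiv:1606.07215.

[2] S. M. Asghari, Y. Ouyang and A. Nayyar, "Optimal local and remote controllers with unreliable uplink channels," *IEEE Trans. Autom. Control*, 2019. arXiv:1611.07175.

[3] Y. Ouyang, S. M. Asghari and A. Nayyar, "Optimal infinite horizon decentralized networked controllers with unreliable communication," *IEEE Trans. Autom. Control*, 2021. arXiv:1806.06497.

[4] S. M. Asghari, Y. Ouyang and A. Nayyar, "Decentralized control of stochastically switched linear system with unreliable communication," arXiv:1802.00538.

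[5] Q. Qi, L. Xie and H. Zhang, "Optimal local and remote controls of multiple systems with multiplicative noises and unreliable uplink channels," arXiv:2007.15158.

[6] M. Afshari and A. Mahajan, "Optimal local and remote controllers with unreliable uplink channels: An elementary proof," *IEEE Trans. Autom. Control*, 2020. arXiv:1911.01473.

[7] A. Lamperski and L. Lessard, "Optimal decentralized state-feedback control with sparsity and delays," *Automatica*, 2015. arXiv:1306.0036.

[8] N. Matni, A. Lamperski and J. C. Doyle, "Optimal two player LQR state feedback with varying delay," arXiv:1403.7790.

[9] T. Başar and P. Bernhard, *$H^\infty$-Optimal Control and Related Minimax Design Problems*, 2nd ed., Birkhäuser, 1995.

[10] K. Kim and I. Yang, "Distributional robustness in minimax linear quadratic control with Wasserstein distance," *SIAM J. Control Optim.*, 2023. arXiv:2102.12715.

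[11] J. Moon and T. Başar, "Minimax control over unreliable communication channels," *Automatica*, 2015.

[12] C. W. Scherer, "Structured $H_\infty$-optimal control for nested interconnections: A state-space solution," *Systems & Control Letters*, 2013.

[13] L. Lessard, "State-space solution to a minimum-entropy $H_\infty$-optimal control problem with a nested information constraint," *IEEE CDC*, 2014.

[14] G. Meinsma and L. Mirkin, "$H^\infty$ control of systems with multiple I/O delays via decomposition to adobe problems," *IEEE Trans. Autom. Control*, 2005.

[15] H. S. Witsenhausen, "A counterexample in stochastic optimum control," *SIAM J. Control*, 1968.

[16] R. Radner, "Team decision problems," *Ann. Math. Statist.*, 1962.

[17] W. Arveson, "Interpolation problems in nest algebras," *J. Funct. Anal.*, 1975.

[18] Y.-C. Ho and K.-C. Chu, "Team decision theory and information structures in optimal control problems, Part I," *IEEE Trans. Autom. Control*, 1972.

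## Appendix

Let $\mathcal G_{t-1}$ be the $\sigma$-field generated by $\Gamma_{-1:t-1}$, $X_0$, $W_{0:t-1}$ and all $\Theta^j$. The state $X_t$, the components $\xi^j_{s,t}$ and their patterns are $\mathcal G_{t-1}$-measurable. Given $\mathcal G_{t-1}$, the law of $\Gamma_t$ is $\pi(\Gamma_{t-1},\cdot)$. The noise $W_t$ is independent of $(\mathcal G_{t-1},\Gamma_t)$.

**Proof of Lemma 1.** Part (a) is immediate from the definitions. For (b), the vectors $x$, $u(\gamma)$ and $D^jv$ vanish outside the blocks in $\sigma(\gamma)$, because $k\in F^k(\gamma)$ and $j\in\sigma(\gamma)$. If block $l$ of $Ax+Bu(\gamma)+D^jv$ is nonzero, some $k\in\sigma(\gamma)$ must therefore drive $l$. Assumption 1 gives $F^l\subset O^k\subset\sigma^\gamma$. ∎

**Proof of Lemma 2.** If $\Pi$ is PSD and $D^\top\Pi D\prec\lambda I$, completing the square gives

$$QF(\Pi+\Pi DL,y)=\max_v\big[QF(\Pi,y+Dv)-\lambda|v|^2\big],\tag{23}$$

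where $L$ is as in (5) and the maximizer is $v=Ly$. For $\lambda=\infty$, read the right side with $v=0$. This expression is nonnegative, nondecreasing in $\Pi$ and nonincreasing in $\lambda$.

(a) We use backward induction from $P^j_{T+1}=0$. Since $F^j\subset\sigma^\gamma$, the comparison at time $t+1$ and (4) give

$$D^\top\Pi D\preceq\hat P^j_{t+1}(\gamma)\prec\lambda I.$$

Hence (5) is defined and $G^j_t\succeq R_t$. The control block of $R_t$ is PD, so (7) is strictly convex in the unknowns that occur with positive probability. Its minimizer is linear in $x$ and continuous in the matrices $G^j_t$, and its value is a PSD quadratic form.

Now let $\tau\subset\sigma$, $x\in\mathcal X(\tau)$ and $u\in\mathcal U(\tau)$. By Lemma 1, $Ax+Bu(\gamma)+D^jv\in\mathcal X(\tau^\gamma)$ for every $v$, and $\tau^\gamma\subset\sigma^\gamma$. By the induction hypothesis and (23), the objective in (7) at $u$ is no larger for $\sigma$ than for $\tau$. Since $\mathcal U(\tau)\subset\mathcal U(\sigma)$, the comparison holds at time $t$.

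(b) By (23) and backward induction, increasing an admissible $\lambda$ does not increase any $P^j_t$, and so preserves admissibility. Each step is continuous in $1/\lambda$, including at $1/\lambda=0$, as long as the strict inequalities (4) hold. The admissible set is therefore open in $1/\lambda$. It contains $\infty$, so it has the stated form.

We have $0\le h(\lambda)<\lambda$, which proves the limit if $\lambda^*=0$. If $\lambda^*>0$, then $\lambda^*$ is not admissible. Let $t\ge1$ be the latest time at which (4) fails for $\lambda^*$. The matrices at time $t$ are defined and continuous in $\lambda$ near $\lambda^*$, and at $\lambda^*$ some $\hat P^j_t(\gamma)$ has an eigenvalue at least $\lambda^*$. Thus $\liminf_{\lambda\downarrow\lambda^*}h(\lambda)\ge\lambda^*$. ∎

**Proof of Lemma 3.** Put $y=Ax+Bu$, and use $\Pi$, $D$, $L$ as in (5). That equation gives $D^\top\Pi(y+Dv)=\lambda v$, so the terms containing $v'$ cancel. Since $\Pi(y+Dv)=(\Pi+\Pi DL)y$,

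$$b(\gamma)=\operatorname{vec}(x,u)^\top G^j_t(\sigma,\gamma)\operatorname{vec}(x',u'(\gamma)).$$

This also holds for $\lambda=\infty$ and $v'=0$. Write $u'(\gamma)=K^j_t(\sigma,\beta,\gamma)x'+w(\gamma)$, where $w\in\mathcal U(\sigma)$. The contribution of $w$ averages to zero by the first-order condition for (7). The remaining average is a symmetric bilinear form in $(x,x')$ whose quadratic form is (7). This proves (8). ∎

**Proof of Lemma 4.** The membership $\xi^j_{s,t}\in\mathcal X(\sigma^j_{s,t})$ holds when a component is created and is preserved by Lemma 1(b). A new component has the smallest pattern in $\mathcal L^j$, and successors preserve inclusion. This proves the nesting.

We prove computability by induction on $t$. The components $\xi^j_{-1,0}$ are constants, and all patterns at time $t$ are functions of $\Gamma_{-1:t-1}$.

Let $t\ge1$, $s<t$ and $i\in\sigma^j_{s,t}(\Gamma_t)$. Then $i\in O^k(\Gamma_t)$ for some $k\in\sigma^j_{s,t-1}(\Gamma_{t-1})$. So $C^i$ receives $H^k_{t-1}$ and recovers $\xi^j_{s,t-1}$. It knows $\Gamma_{-1:t-1}$ and can apply (10)–(11).

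Next let $t\ge0$ and $i\in F^j(\Gamma_t)$. Then $C^i$ knows $X^j_t$. Any older component with a nonzero block $j$ has a pattern containing $F^j$, so $C^i$ knows that component. Hence it can evaluate (9).

Block row $i$ of $K^j_t(\sigma,\Gamma_{t-1},\Gamma_t)$ depends on $\Gamma_t$ only through $\phi^i(\Gamma_t)$, and vanishes unless $i\in\sigma(\Gamma_t)$. Thus $U^i_t$ is a function of $H^i_t$.

Finally, (9) gives $X_t=\sum_j\sum_{s\le t}\xi^j_{s,t}$. By (11)–(12),

$$\sum_j\sum_{s\le t}\xi^j_{s,t+1}=AX_t+BU_t+\sum_jD^j\hat V^j_t.$$

Subtracting this from (1) gives (13). ∎

**Proof of Lemma 5.** Let $z^j_{s,t}=\operatorname{vec}(\xi^j_{s,t},\eta^j_{s,t})$ and $Z^j_t=\sum_{s\le t}z^j_{s,t}$, so that $\operatorname{vec}(X_t,U_t)=\sum_jZ^j_t$. Given the link sequence, (13) shows that $Z^j_t$ is an affine function of $X^j_0-\mu^j$ and the vectors $W^j_r+V^j_r$. For $j\ne1$ this function is linear. By the definition of $\mathcal V$, the $Z^j_t$ are conditionally independent, and all but $Z^1_t$ have zero conditional mean. Hence

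$$J(g^\lambda,V)=\sum_j\sum_{t=0}^T\mathbb E\,QF(R_t,Z^j_t).$$

Fix $j$ and drop it from the notation. Put $y_{s,t}=\sum_{r=s}^t\xi_{r,t}$, with $y_{t+1,t}=0$, and define

$$\Psi_t=\sum_{s=-1}^t\xi_{s,t}^\top P_t(\sigma_{s,t},\Gamma_{t-1})\,(\xi_{s,t}+2y_{s+1,t}).\tag{24}$$

In this sum, each pair of components is weighted by the matrix of the older one.

Let $\lambda<\infty$ and condition on $\mathcal G_{t-1}$. For each $s\le t$, apply Lemma 3 with $\sigma=\sigma_{s,t}$, $x=\xi_{s,t}$ and

$$x'=\xi_{s,t}+2y_{s+1,t},\qquad u'=\eta_{s,t}+2\sum_{r=s+1}^t\eta_{r,t},\qquad v'=\nu_{s,t}+2\sum_{r=s+1}^t\nu_{r,t}+2\zeta_{t+1}.$$

Here $u'$ is viewed as a function of $\Gamma_t$. The nesting in Lemma 4 and Lemma 1(a) give $x'\in\mathcal X(\sigma)$ and $u'\in\mathcal U(\sigma)$. The vector $v'$ may be random, since $b(\gamma)$ does not depend on it. Moreover,

$$Ax'+Bu'+Dv'=\xi_{s,t+1}+2y_{s+1,t+1}.$$

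Sum $b(\Gamma_t)$ over $s$, and write $\hat P=\hat P_{t+1}(\Gamma_t)$.

- The terms containing $R_t$ add up to $QF(R_t,Z_t)$.
- The products $v^\top v'$ add up to $|\hat V_t|^2+2\hat V_t^\top\zeta_{t+1}=|W_t+V_t|^2-|\zeta_{t+1}|^2$.
- The remaining terms add up to $\Psi_{t+1}-QF(\hat P,\zeta_{t+1})$.

By (8), we obtain

$$\mathbb E\big[QF(R_t,Z_t)-\lambda|W_t+V_t|^2+\Psi_{t+1}\big]=\mathbb E\Psi_t-\mathbb E\,QF(\lambda I-\hat P,\zeta_{t+1}).$$

Since $\mathbb E[W_t^\top\hat V_t]=0$,

$$\mathbb E|V_t|^2=\mathbb E\big[|W_t+V_t|^2-2W_t^\top\zeta_{t+1}+|W_t|^2\big].$$

Substitute this and complete the square, using $(\lambda I-\hat P)M_t=\lambda I$ and $\lambda(M_t-I)=\hat PM_t$. The result is

$$\begin{aligned}\mathbb E\big[QF(R_t,Z_t)-\lambda|V_t|^2+\Psi_{t+1}-\Psi_t\big]={}&\mathbb E\operatorname{tr}\big(\hat PM_t\operatorname{cov}(W_t)\big)\\&-\mathbb E\,QF(\lambda I-\hat P,\ \zeta_{t+1}-M_tW_t).\end{aligned}\tag{25}$$

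We have $\Psi_{T+1}=0$. Since $\zeta_0$ has zero mean and is independent of $\Gamma_{-1}$, the sum of $\mathbb E\Psi_0$ over the plants is the first line of (15). Summing (25) over $t$ and $j$ gives (17).

For $\lambda=\infty$ and $V=0$, we have $\nu_{s,t}=0$ and $\zeta_{t+1}=W_t$. Repeat the argument with $v'=0$. The terms of $\Psi_{t+1}$ that this omits are $2\xi_{s,t+1}^\top P_{t+1}(\sigma_{s,t+1},\Gamma_t)DW_t$, $s\le t$, and they have zero mean. Thus (25) holds with $M_t=I$ and the two terms containing $\lambda$ deleted. Summing gives $J(g^\infty,0)=J^\infty$. ∎

**Proof of Lemma 6.** *Step 1: what a controller can know.* Fix the link sequence and put

$$\mathcal K^i_t=\{(j,s):0\le s\le t,\ i\in\sigma^j_{s,t}(\Gamma_t)\}.$$

We claim that, under any profile $g$, $H^i_t$ is a function of the innovations indexed by $\mathcal K^i_t$. For $t=0$ this follows from $X^j_0=\mu^j+\zeta^j_0$.

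Suppose the claim holds at time $t$. If $i\in O^k(\Gamma_{t+1})$, then $\mathcal K^k_t\subset\mathcal K^i_{t+1}$. This accounts for the received histories. If $i\in F^j(\Gamma_{t+1})$, then $C^i$ also receives

$$X^j_{t+1}=\sum_{k\text{ drives }j}(A^{jk}X^k_t+B^{jk}U^k_t)+\hat V^j_t+\zeta^j_{t+1}.$$

Each pair $(X^k_t,U^k_t)$ here is a function of $H^k_t$, and $i\in O^k(\Gamma_{t+1})$ by Assumption 1. The term $\hat V^j_t$ is a function of $\zeta^j_{0:t}$, whose indices lie in $\mathcal K^j_t\subset\mathcal K^i_{t+1}$. Finally, $(j,t+1)\in\mathcal K^i_{t+1}$. This proves the claim.

*Step 2: stationarity.* We may assume $J(g,V)<\infty$. Since the control block of $R_t$ is PD, induction on $t$ shows that the states and actions under $g$ are square integrable. Let $(X'_t,U'_t)$ be the trajectory under $g$ minus the trajectory under $g^\lambda$, for the same process $V$. Then $X'_0=0$ and $X'_{t+1}=AX'_t+BU'_t$. Since $R_t$ is PSD, expanding the cost shows that it suffices to prove, for each component $(j,s)$,

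$$\sum_{t=\max(s,0)}^T\mathbb E\big[(z^j_{s,t})^\top R_t\operatorname{vec}(X'_t,U'_t)\big]=0.\tag{26}$$

Write $U'_t=U^{\rm in}_t+U^{\rm out}_t$. For $t\ge s$, $U^{\rm in}_t$ keeps the blocks $i\in\sigma^j_{s,t}(\Gamma_t)$ of $U'_t$ and is zero elsewhere. For $t<s$, it is zero. Split $X'_t=X^{\rm in}_t+X^{\rm out}_t$ accordingly, with zero initial states.

If $s=-1$, the "out" trajectory is zero. If $s\ge0$, condition on the link sequence. By Step 1, applied to both $g$ and $g^\lambda$, the "out" trajectory is a function of innovations other than $\zeta^j_s$. On the other hand, $z^j_{s,t}$ is a linear function of $\zeta^j_s$ alone. Independence and zero mean show that this trajectory contributes nothing to (26).

Now condition on $\mathcal G_{t-1}$. By (2), $H^i_t$ then depends on $\Gamma_t$ only through $\phi^i(\Gamma_t)$. Hence $U^{\rm in}_t$, as a function of $\Gamma_t$, belongs to $\mathcal U(\sigma^j_{s,t})$. Lemma 1(b) gives $X^{\rm in}_t\in\mathcal X(\sigma^j_{s,t})$. By Lemma 3 with $v'=0$,

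$$\mathbb E\big[(z^j_{s,t})^\top R_t\operatorname{vec}(X^{\rm in}_t,U^{\rm in}_t)\big]=q_t-q_{t+1},$$

where $q_t=\mathbb E\big[(\xi^j_{s,t})^\top P^j_t(\sigma^j_{s,t},\Gamma_{t-1})X^{\rm in}_t\big]$. The sum telescopes to zero, because $X^{\rm in}_{\max(s,0)}=0$ and $P^j_{T+1}=0$. ∎

**Proof of Theorem 1.** Under $V^\lambda$, the innovations are $X^j_0-\mu^j$ and $M^j_tW^j_t$. Given the link sequence, they are independent with zero mean. Lemmas 5 and 6 therefore give (a) and the right inequality in (16). The left inequality follows from (17) and (4).

For (c), we first prove the following statement. If $\lambda^*<\lambda<\infty$ and $\varepsilon\ge\|V^\lambda\|$, there is a $V\in\mathcal V$ such that

$$\|V\|=\varepsilon\quad\text{and}\quad J(g,V)\ge J^\lambda+h(\lambda)\varepsilon^2\quad\text{for every }g.\tag{27}$$

Choose $j$, $t$, $\gamma$ and a unit eigenvector $d$ of $\hat P^j_{t+1}(\gamma)$ with eigenvalue $h(\lambda)$. Let $\theta=\pm1$ be a fair sign determined by $\Theta^j$. Keep all innovations of $V^\lambda$ except one, which becomes

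$$\zeta^j_{t+1}=M^j_tW^j_t+a\theta d\,\mathbf 1_{\{\Gamma_t=\gamma\}},\qquad a\ge0.$$

By linearity, the resulting perturbation is $V=V^\lambda+a\theta V'$, where $V'$ is a causal function of the link states and $V'^j_t=d\,\mathbf 1_{\{\Gamma_t=\gamma\}}$. Thus $V\in\mathcal V$ and

$$\|V\|^2=\|V^\lambda\|^2+a^2\|V'\|^2,\qquad\|V'\|^2\ge\mathbb P(\Gamma_t=\gamma)>0.$$

Choose $a$ so that $\|V\|=\varepsilon$. Then $a^2\mathbb P(\Gamma_t=\gamma)\le\varepsilon^2$. The innovations still satisfy the hypothesis of Lemma 6, so (17) gives

$$J(g,V)\ge J^\lambda+\lambda\varepsilon^2-a^2\mathbb P(\Gamma_t=\gamma)\big(\lambda-h(\lambda)\big)\ge J^\lambda+h(\lambda)\varepsilon^2.$$

This proves (27).

Now let $0<\lambda_0<\lambda^*$. By Lemma 2(b), some finite admissible $\lambda$ has $h(\lambda)>\lambda_0$. Then (27) gives

$$J(g,V)-\lambda_0\|V\|^2\ge J^\lambda+(h(\lambda)-\lambda_0)\varepsilon^2.$$

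Letting $\varepsilon\to\infty$ proves (c). ∎

**Proof of Theorem 2.** By (16), the worst-case cost of $g^\lambda$ is at most $J^\lambda+\lambda\varepsilon^2$. If $\|V^\lambda\|=\varepsilon$, then (16) also gives $J(g,V^\lambda)\ge J^\lambda+\lambda\varepsilon^2$ for every $g$. This proves the saddle-point property and (18) in that case.

The function $\lambda\mapsto\|V^\lambda\|$ is continuous by Lemma 2(b), and tends to zero as $\lambda\to\infty$. If it never equals $\varepsilon$, it is always smaller. By (27), the minimax value and the worst-case cost of $g^\lambda$ then both lie in

$$\big[J^\lambda+h(\lambda)\varepsilon^2,\ J^\lambda+\lambda\varepsilon^2\big].$$

The length of this interval tends to zero as $\lambda\downarrow\lambda^*$. This proves (18) and the convergence statement.

Finally, let $T\ge1$ and let all $R_t$ and $\operatorname{cov}(W_t)$ be PD. Then $\hat P^1_T(\gamma)$ is PD and does not depend on $\lambda$, so $\lambda^*>0$. The two terms of $V^{\lambda,j}_t$ in (14) are orthogonal in mean square. Hence

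$$\|V^\lambda\|^2\ge\sum_{j,t}\mathbb E\big|(M^j_t-I)W^j_t\big|^2\ge c\left(\frac{h(\lambda)}{\lambda-h(\lambda)}\right)^2,$$

where $c>0$ is the smallest link-state probability times the smallest eigenvalue of the noise covariances. The right side tends to infinity as $\lambda\downarrow\lambda^*$. By continuity, $\|V^\lambda\|=\varepsilon$ for some $\lambda$. ∎

**Proof of Theorem 3.** Here $F^1(1)=O^1(1)=\{1,2\}$, $F^1(0)=O^1(0)=\{1\}$ and $O^2\equiv\{1,2\}$. The only patterns are $F^1$ and $O^{\mathcal N}$. The successor of $F^1$ under $\gamma=0$ is $F^1$, and all other successors are $O^{\mathcal N}$.

The link states are independent, so the matrices do not depend on $\beta$. Put $P_t=P^1_t(O^{\mathcal N})$ and $\bar P_t=P^1_t(F^1)$. Since $D^1=I$, we have $\Pi+\Pi L=\Pi^{[\lambda]}$ and $I+L=(I-\Pi/\lambda)^{-1}$. Thus (6) equals $\tilde G_t$ for $(\sigma,\gamma)=(F^1,0)$ and $G_t$ otherwise. Condition (4) reads $\bar P_t\prec\lambda I$.

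For $O^{\mathcal N}$, the constant action $K_tx$ minimizes every term of (7). For $F^1$, we have $\phi^2(\gamma)=\gamma$, and the remote action vanishes at $\gamma=0$. In case (a), $\phi^1(\gamma)=\gamma$, so (7) separates over $\gamma$. In case (b), $\phi^1$ is constant, so the local action is the same for both values of $\gamma$. These facts give the stated recursions.

Let $\bar X_t$ be the sum of the components with pattern $O^{\mathcal N}$. The others sum to $X_t-\bar X_t$. Then (10)–(12) become (19)–(21). In these formulas the remote controller uses $X_t$ only when $\Gamma_t=1$, and it can then compute $U_t$ as well. So $g^\lambda$ remains available when packets carry only $X_t$. The lower bounds in Theorems 1 and 2 hold for the larger strategy class of (2), and hence for this smaller one. ∎

**Proof of Theorem 4.** (a) The recursion is monotone and starts from zero, so its iterates are nondecreasing in the number of remaining steps. We show that they are bounded.

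First let $\lambda<\infty$. Choose $\lambda'\in(\lambda^*_\infty,\lambda)$ and put $\alpha=\lambda'/\lambda$. A second superscript will display the penalty. We claim that, for $\sigma\in\mathcal L^j$, $\tau\in\mathcal L^l$ with $\tau\subset\sigma$, $x_1\in\mathcal X(\sigma)$ and $x_2\in\mathcal X(\tau)$,

$$QF\big(P^{j,\lambda}_t(\sigma,\beta),x_1+x_2\big)\le\frac{QF\big(P^{j,\lambda'}_t(\sigma,\beta),x_1\big)}{\alpha}+\frac{QF\big(P^{l,\infty}_t(\tau,\beta),x_2\big)}{1-\alpha}.\tag{28}$$

This is trivial at time $T+1$. For the induction step, let $u_1,u_2$ be the minimizers for the two terms on the right, and use $u_1+u_2\in\mathcal U(\sigma)$ on the left. Convexity gives

$$QF(R,z_1+z_2)\le QF(R,z_1)/\alpha+QF(R,z_2)/(1-\alpha).$$

Inside the maximum (23), apply the induction hypothesis to the vectors $Ax_1+Bu_1(\gamma)+D^jv$ and $Ax_2+Bu_2(\gamma)$, as Lemma 1 permits. Since $\lambda|v|^2=\lambda'|v|^2/\alpha$, maximizing over $v$ and averaging over $\gamma$ proves (28).

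Take $x_1=0$ and $\tau=F^l\subset\sigma$. Since $\hat P^{l,\infty}_t\preceq\hat P^{l,\lambda'}_t\prec\lambda'I$, every nonzero diagonal block of $P^{j,\lambda}_t(\sigma,\beta)$ is bounded by $\lambda'I/(1-\alpha)$. These PSD matrices are therefore bounded and converge. The iterates for $\lambda=\infty$ are smaller, so they converge too.

The limits satisfy $\hat P^j\preceq\lambda'I\prec\lambda I$. By continuity they form a fixed point, and they inherit the comparison in Lemma 2(a). The proofs of Lemmas 3 and 4 and of (25) therefore apply to the limiting matrices.

For a fixed plant, abbreviate $P(\sigma_{s,t},\Gamma_{t-1})$ to $P_{(s)}$. Rearranging (24) gives

$$\Psi_t=QF(P_{(-1)},y_{-1,t})+\sum_{s=0}^t\big[QF(P_{(s)},y_{s,t})-QF(P_{(s-1)},y_{s,t})\big].$$

Each bracket is nonnegative by Lemma 2(a), since $\sigma_{s,t}\subset\sigma_{s-1,t}$ and $y_{s,t}\in\mathcal X(\sigma_{s,t})$. Thus $\Psi_t\ge0$. Summing (25) and dropping $\mathbb E\Psi_{T+1}$ proves (22), with $C=\sum_j\mathbb E\Psi^j_0$.

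For the lower bound, Theorem 1 shows that the supremum is at least the finite-horizon value (15). The first line of (15) is nonnegative. Its second line, divided by $T+1$, is a Cesàro mean of a sequence converging to $\rho^\lambda$.

(b) We have $\lambda<\lambda^*_T$ for all large $T$, and Theorem 1(c) applies.

(c) If $\lambda^*_\infty<\infty$, part (a) with $\lambda=\infty$ gives a finite average cost.

Conversely, suppose some profile has finite unperturbed average cost. By Theorem 1(a) and (15), the nondecreasing iterates $\mathbb E\operatorname{tr}(\hat P^{j,\infty}(\Gamma_0)\Sigma^j)$ have bounded Cesàro means, so they are bounded. Since $\Sigma^j$ is PD and each link state has positive probability, the iterates $\hat P^{j,\infty}(\gamma)$ are bounded.

For $\lambda=\infty$ the recursion does not involve $j$, so the comparison in Lemma 2(a) also holds between patterns of different plants. It bounds each nonzero diagonal block $l$ of $P^{j,\infty}(\sigma,\beta)$ by $\hat P^{l,\infty}(\beta)$. These iterates therefore converge to a fixed point $P^\infty$, all of whose matrices are bounded by $bI$ for some $b>0$.

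Let $r>0$ be the smallest eigenvalue of $R$. Choose a finite $\lambda>2b$ such that $\delta=2b/(\lambda-2b)$ satisfies $2\delta b\le r$. We show that the iterates for this $\lambda$ never exceed $2P^\infty$.

Suppose this holds at one step. Then (4) holds at that step. If $\Pi^\infty$ denotes the corresponding matrix of the fixed point, monotonicity of (23) gives

$$\Pi+\Pi DL\preceq2\Pi^\infty+\frac{4(\Pi^\infty)^2}{\lambda-2b}\preceq2(1+\delta)\Pi^\infty.$$

Evaluate (7) at the minimizer for $P^\infty$, and let $\bar c\ge r|x|^2$ be its expected stage cost. The next iterate at $x$ is at most

$$\bar c+2(1+\delta)\big(QF(P^\infty,x)-\bar c\big)\le2\,QF(P^\infty,x)+(2\delta b-r)|x|^2\le2\,QF(P^\infty,x).$$

By induction, $\lambda$ is admissible for every horizon. Hence $\lambda^*_\infty\le\lambda<\infty$. ∎
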